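# A Short Convergence Proof for Conjugate Gradients with an Indefinite Basis Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the error bound of Al-Jeiroudi, Gondzio and Hall for conjugate gradients applied, in exact arithmetic, to the augmented system of an interior point method with an indefinite basis preconditioner. We give a short proof based on one pair of identities for bilinear forms and on the classical theorem for positive definite systems. No formula for the inverse of the preconditioner is needed.

The bound is proved, in a slightly stronger form, for every starting point whose residual vanishes outside the basic block. This includes the starting point used in the original implementation. If only the constraint block of the residual vanishes, the bound still holds unless the nonbasic matrix has full row rank and more columns than rows. In that case we show that it can fail, and we prove a replacement.

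## 1 Introduction

Consider a linear program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge 0,$$
where $A\in\mathcal R^{m\times n}$ has full row rank and $m<n$. Up to a change of sign, a primal-dual interior point method obtains its search direction from the augmented system
$$Kt=\begin{bmatrix}\Theta^{-1}&A^T\\ A&0\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix},\tag{1}$$
in which $\Theta$ is diagonal and positive definite.

Al-Jeiroudi, Gondzio and Hall [2] solve (1) by preconditioned conjugate gradients (PCG). They partition $A=[B,N]$ with $B$ nonsingular, and obtain an indefinite preconditioner $P$ by deleting the block $\Theta_B^{-1}$ from $K$. Their main result [2, Theorem 5] bounds the error by two polynomial minimax values, one for each of two positive definite matrices $S_1$ and $S_2$. The resulting inexact interior point method is analysed in [1].

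The proof in [2] applies $P^{-1}$ explicitly to show that zero blocks of the residual persist. It then describes the Krylov subspaces, evaluates a polynomial in $P^{-1}K$ block by block, and symmetrises two of the blocks. We replace all these steps with one observation: on vectors satisfying the homogeneous constraints, the bilinear forms of $P$ and $K$ are those of $I$ and $S_2$.

The principle behind this observation is not ours. The behaviour of PCG with a constraint preconditioner is explained through the null space of $A$ by Lukšan and Vlček [11], Gould, Hribar and Nocedal [5], Rozložník and Simoncini [13], and Gould, Orban and Rees [6]. This is the closest earlier work. The usual derivation, as presented in [4, Section 2], forms a reduced preconditioner and its Cholesky factor, and identifies the associated projection operator with a block of $P^{-1}$. Chiu and Zhang [3, Proposition 2.5] obtain a related equivalence by direct substitution when the $(2,2)$ block is negative definite. Our version of the reduction takes a few lines and needs no projection, factorisation or inversion of $P$. The reduction alone gives a bound in terms of $S_2$. A short orthogonality argument then supplies the dependence on $S_1$.

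The statement in [2] needs one qualification. That paper offers two starting points, and its Theorem 5 does not specify which is meant. We prove the theorem without restriction for the second, which is the one implemented. For the first, **the theorem is false in general**. We prove it for that starting point whenever $\operatorname{rank}N<m$ or $n\le 2m$, and show that every remaining matrix admits a counterexample. We are not aware of an earlier report of this.

Section 2 introduces the preconditioner and the two identities. Section 3 recovers the eigenvalue bound of [2]. Section 4 proves the convergence theorem and examines the role of the starting point, and Section 5 concludes. Arithmetic is exact throughout.

## 2 Indefinite preconditioner

Partition vectors as $v=[v_B,v_N,v_y]$. The system matrix and the preconditioner are
$$K=\begin{bmatrix}\Theta_B^{-1}&&B^T\\ &\Theta_N^{-1}&N^T\\ B&N&\end{bmatrix},\qquad P=\begin{bmatrix}&&B^T\\ &\Theta_N^{-1}&N^T\\ B&N&\end{bmatrix}.$$
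Any nonsingular choice of $B$ is allowed. The matrix $P$ is then nonsingular, being block triangular after a permutation. The matrices in the bound of [2] are
$$S_1=I_m+WW^T,\qquad S_2=I_{n-m}+W^TW,\qquad\text{where}\quad W=\Theta_B^{-1/2}B^{-1}N\Theta_N^{1/2}.$$
The first is the basis-preconditioned normal matrix considered by Oliveira and Sorensen [12]. We write $\Lambda(S)$ for the spectrum of $S$ and $\|u\|_S^2=u^TSu$.

Define
$$V=\{v:\ Bv_B+Nv_N=0\},\qquad \hat v=\Theta_N^{-1/2}v_N .$$
The linear map $v\mapsto\hat v$ takes $V$ onto $\mathcal R^{n-m}$, and
$$\Theta_B^{-1/2}v_B=-W\hat v\qquad\text{for } v\in V.\tag{2}$$

**Lemma 1** *For all $v,w\in V$,*
$$w^TPv=\hat w^T\hat v,\qquad w^TKv=\hat w^TS_2\hat v.\tag{3}$$
*Moreover, if $v\in V$ and $Pz=Kv$, then $z\in V$ and $\hat z=S_2\hat v$.*

**Proof** The off-diagonal blocks of either matrix contribute $w_y^T(Bv_B+Nv_N)+v_y^T(Bw_B+Nw_N)=0$. The block $\Theta_N^{-1}$ contributes $\hat w^T\hat v$. By (2), the block $\Theta_B^{-1}$ of $K$ contributes $\hat w^TW^TW\hat v$. This proves (3).

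If $Pz=Kv$, then $z\in V$ because $P$ and $K$ have the same last block row. Hence $\hat w^T\hat z=w^TPz=w^TKv=\hat w^TS_2\hat v$ for all $w\in V$, and $\hat w$ is arbitrary. □

In particular, $\|v\|_K=(v^TKv)^{1/2}$ is a seminorm on $V$, and
$$\|v\|_K^2=\|\hat v\|_{S_2}^2=\|v_B\|_{\Theta_B^{-1}}^2+\|v_N\|_{\Theta_N^{-1}}^2.\tag{4}$$

## 3 Spectral analysis

Lemma 1 also yields [2, Theorem 1], and with it the nonsingularity of $K$. Results of this kind for general constraint preconditioners are due to Keller, Gould and Wathen [9].

**Theorem 2** *Every eigenvalue of $P^{-1}K$ belongs to $\{1\}\cup\Lambda(S_2)$, and is therefore real and at least one.*

**Proof** Let $Kv=\lambda Pv$ with $v\ne0$ and $\lambda\ne1$. The last block row gives $Bv_B+Nv_N=0$. Applying Lemma 1 to the real and imaginary parts of $v$, we obtain $S_2\hat v=\lambda\hat v$. If $\hat v$ were zero, then $v_N$ and $v_B$ would vanish and the first block row would give $v_y=0$. Thus $\lambda\in\Lambda(S_2)$. □

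## 4 The preconditioned conjugate gradient method

### 4.1 The method and its starting points

Let $t^*$ solve (1). An iterate $t^{(j)}$ has error $e^{(j)}=t^{(j)}-t^*$ and residual $r^{(j)}=-Ke^{(j)}$. We write the standard algorithm [2, (17)] in terms of the errors.

**PCG Algorithm.** With $z^{(j)}=P^{-1}r^{(j)}=-P^{-1}Ke^{(j)}$ and $d^{(0)}=z^{(0)}$, set
$$\begin{aligned}
e^{(j+1)}&=e^{(j)}+\frac{(z^{(j)})^TPz^{(j)}}{(d^{(j)})^TKd^{(j)}}\,d^{(j)},\\
d^{(j+1)}&=z^{(j+1)}+\frac{(z^{(j+1)})^TPz^{(j+1)}}{(z^{(j)})^TPz^{(j)}}\,d^{(j)}
\end{aligned}\tag{5}$$
for $j=0,1,\ldots$, stopping when $(z^{(j)})^TPz^{(j)}=0$.

The two starting points proposed in [2] are
$$t^{(0)}=[B^{-1}g,\ 0,\ 0],\tag{6}$$
$$t^{(0)}=[B^{-1}(g-N\Theta_Nf_N),\ \Theta_Nf_N,\ 0].\tag{7}$$
Both satisfy $r_y^{(0)}=0$, which is equivalent to $e^{(0)}\in V$. The point (7) also satisfies $r_N^{(0)}=0$.

Let $\Pi_j$ be the set of real polynomials $\phi$ of degree at most $j$ with $\phi(0)=1$. The only external result we use is the following.

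**Classical CG theorem** ([8]; see also [10, Chapter 2]). *Let $S$ be symmetric positive definite, and let $u^{(j)}$ be the errors generated by (5) with $(K,P)$ replaced by $(S,I)$. Each step is well defined while $u^{(j)}\ne0$, the error vanishes after finitely many steps, and*
$$\|u^{(j)}\|_S=\min_{\phi\in\Pi_j}\|\phi(S)u^{(0)}\|_S .$$

### 4.2 Convergence

Put
$$\varepsilon_j(S)=\min_{\phi\in\Pi_j}\ \max_{\lambda\in\Lambda(S)}[\phi(\lambda)]^2 .$$
Inequality (10) below is Theorem 5 of [2].

**Theorem 3** *Suppose that $r_y^{(0)}=0$. Then PCG is well defined until it stops, it stops exactly when $e_B^{(j)}$ and $e_N^{(j)}$ both vanish, and every iterate satisfies*
$$\|e^{(j)}\|_K^2\le\varepsilon_j(S_2)\,\|e^{(0)}\|_K^2.\tag{8}$$
*Suppose in addition that $r_N^{(0)}=0$, or $\operatorname{rank}N<m$, or $n\le2m$. Then*
$$\|e^{(j)}\|_K^2\le\min\{\varepsilon_j(S_1),\varepsilon_j(S_2)\}\,\|e^{(0)}\|_K^2,\tag{9}$$
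*and consequently*
$$\|e^{(j)}\|_K^2\le\varepsilon_j(S_1)\,\|e_B^{(0)}\|_{\Theta_B^{-1}}^2+\varepsilon_j(S_2)\,\|e_N^{(0)}\|_{\Theta_N^{-1}}^2.\tag{10}$$

**Proof** Since $e^{(0)}\in V$, Lemma 1 and induction show that all the vectors in (5) lie in $V$, and that
$$\hat z^{(j)}=-S_2\hat e^{(j)},\qquad (z^{(j)})^TPz^{(j)}=\|\hat z^{(j)}\|^2,\qquad (d^{(j)})^TKd^{(j)}=\|\hat d^{(j)}\|_{S_2}^2 .$$
Thus $\hat e^{(j)},\hat z^{(j)},\hat d^{(j)}$ obey (5) with $(K,P)$ replaced by $(S_2,I)$. By the classical theorem, the steps are well defined until $\hat e^{(j)}=0$, which by (2) means that $e_B^{(j)}$ and $e_N^{(j)}$ vanish.

Write $\hat e^{(0)}=\sum_i\gamma_iq_i$, where the $q_i$ are orthonormal and $S_2q_i=\lambda_iq_i$. The classical theorem and (4) give
$$\|e^{(j)}\|_K^2=\min_{\phi\in\Pi_j}\sum_i\lambda_i\gamma_i^2\,[\phi(\lambda_i)]^2,\qquad \|e^{(0)}\|_K^2=\sum_i\lambda_i\gamma_i^2 .\tag{11}$$
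This proves (8). It also proves (9), once we show that $\gamma_i=0$ whenever $\lambda_i\notin\Lambda(S_1)$.

For such an index, $S_1Wq_i=WS_2q_i=\lambda_iWq_i$ forces $Wq_i=0$, so $\lambda_i=1$. As $1\notin\Lambda(S_1)$, the matrix $W$ has full row rank, and it also has a nonzero null vector. Hence $\operatorname{rank}N=m$ and $n>2m$, so the additional hypothesis gives $r_N^{(0)}=0$. Choose $w\in V$ with $\hat w=q_i$. Then $w_B=0$ by (2), while $r^{(0)}=[r_B^{(0)},0,0]$. Therefore, by (3),
$$\gamma_i=q_i^TS_2\hat e^{(0)}=w^TKe^{(0)}=-w^Tr^{(0)}=0 .$$
Finally, (10) follows from (9) by splitting $\|e^{(0)}\|_K^2$ as in (4). □

The seminorm does not measure $e_y^{(j)}$, but this block is easily recovered. At termination $e^{(j)}=[0,0,e_y^{(j)}]$, so $Ke^{(j)}=Pe^{(j)}$ and $t^*=t^{(j)}+z^{(j)}$.

### 4.3 The role of the starting point

This subsection is not needed for the proof above. It explains why (10) requires the additional hypothesis.

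Since $W\phi(S_2)=\phi(S_1)W$, relations (2) and (11) show that, whenever $r_y^{(0)}=0$,
$$\|e^{(j)}\|_K^2=\min_{\phi\in\Pi_j}\Big\{\|\phi(S_1)\Theta_B^{-1/2}e_B^{(0)}\|^2+\|\phi(S_2)\Theta_N^{-1/2}e_N^{(0)}\|^2\Big\}.$$
The expression in braces is the one reached in [2, (25)]. The last step of the proof there minimises its two terms separately, although they contain the same polynomial. That step is not valid in general.

**Example.** Take $B=[1]$, $N=[1\ \ 1]$, $\Theta=I$, $f=[-1,2,-1]$ and $g=0$. The starting point (6) is zero, and
$$e^{(0)}=[1,-2,1,0],\qquad d^{(0)}=[-3,3,0,-1].$$
The first step length is $9/18$, so $e^{(1)}=[-\tfrac12,-\tfrac12,1,-\tfrac12]$ and $\|e^{(1)}\|_K^2=\tfrac32$. Here $\Lambda(S_1)=\{3\}$ and $\Lambda(S_2)=\{1,3\}$, which gives $\varepsilon_1(S_1)=0$ and $\varepsilon_1(S_2)=\tfrac14$. The right-hand side of (10) is therefore $\tfrac54<\tfrac32$. The bound (8) holds with equality.

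The same failure occurs for every matrix excluded in Theorem 3. The construction follows Greenbaum's worst-case analysis of conjugate gradients [7].

**Theorem 4** *Suppose that $\operatorname{rank}N=m$ and $n>2m$, and let $k$ be the number of distinct eigenvalues of $S_1$. There is a right-hand side for which PCG, started from (6), violates (10) at step $k$.*

**Proof** We have $\Lambda(S_1)=\{\lambda_1,\ldots,\lambda_k\}\subset(1,\infty)$ and $\Lambda(S_2)=\{\lambda_0,\lambda_1,\ldots,\lambda_k\}$ with $\lambda_0=1$. In particular, $\varepsilon_k(S_1)=0$. By Lagrange interpolation, every polynomial of degree at most $k$ satisfies
$$\phi(0)=\sum_{i=0}^k\ell_i\phi(\lambda_i),\qquad \ell_i=\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i}\ne0 .$$
Let $\sigma=\sum_i|\ell_i|$. The interpolant of the values $\operatorname{sign}(\ell_i)/\sigma$ belongs to $\Pi_k$, so $\varepsilon_k(S_2)\le\sigma^{-2}$.

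Take a unit eigenvector $q_i$ of $S_2$ for each $\lambda_i$, and choose $e^{(0)}\in V$ with $\hat e^{(0)}=\sum_i(|\ell_i|/\lambda_i)^{1/2}q_i$. Set $[f,g]=-Ke^{(0)}$. Then $g=0$, so (6) is the zero vector and its error is $e^{(0)}$.

For $\phi\in\Pi_k$, the Cauchy–Schwarz inequality gives $1\le\sigma\sum_i|\ell_i|[\phi(\lambda_i)]^2$. By (11), PCG reaches step $k$ and $\|e^{(k)}\|_K^2\ge1/\sigma$. On the other hand, the right-hand side of (10) is at most $\sigma^{-2}\sum_i|\ell_i|/\lambda_i<1/\sigma$. □

## 5 Conclusions

The identities (3) turn the indefinite iteration into ordinary conjugate gradients for $S_2$, provided that the constraint block of the initial residual is zero. The bound of [2] then depends only on whether the initial error involves an eigenvalue of $S_2$ that is not an eigenvalue of $S_1$.

The starting point (7) rules this out, so for that point the bound holds for all data, in the stronger form (9). For the starting point (6), the bound holds for all right-hand sides if and only if $\operatorname{rank}N<m$ or $n\le2m$. The estimate (8) holds for both starting points without restriction.
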